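# Dimension-Free Control of Correlated Weight Perturbations through Second-Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian robust generalization bounds with correlated weights depend on the spectral norm of a Gaussian perturbation $U$ with correlation matrix $R$. The training method S²O penalizes the Frobenius norm $\|R\|_F$, although this norm does not occur in the bound that motivates it. We ask whether $\|R\|_F$ controls the perturbation in its own right, and prove that every centered Gaussian matrix satisfies
$$\mathbb E\|U\|\le\|\mathbb EU^\top U\|^{1/2}+\|\mathbb EUU^\top\|^{1/2}+15\,\|R\|_F^{1/2}.$$
This extends Latała's inequality from independent to arbitrarily correlated entries. More generally, every Schatten norm of the covariance of order $p\ge2$ controls all eigenvalues beyond the spectral edge predicted by free probability, with no dependence on the dimension. We also find the optimal dependence on the whole spectrum of $R$, which extends the Latała–van Handel–Youssef theorem to correlated entries. As a consequence, the logarithm of the width $h$ in the robust generalization bound can be replaced by $\ln(2+\|R\|_F/h)$.

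**Index Terms:** Weight correlation, Gaussian matrices, Intrinsic freeness, PAC-Bayes, Robust generalization bound.

## I. Introduction

Spectrally normalized PAC-Bayesian bounds certify a neural network by adding a Gaussian matrix $U$ to each layer and checking that the output barely moves [2], [3]. The strength of the certificate is governed by the spectral norm $\|U\|$. Jin et al. [1] allow the entries of $U$ to have an arbitrary correlation matrix $R$. For a layer of width $h\ge2$, their analysis rests on the estimate
$$\mathbb E\|U\|\le C\sqrt{\ln h}\,\big(\|R^c\|^{1/2}+\|R^r\|^{1/2}\big),\qquad R^c=\mathbb EU^\top U,\quad R^r=\mathbb EUU^\top. \tag{1}$$
Their method, S²O, targets a different statistic, $\|R\|_F$. It is adopted as a computational proxy, on the evidence of simulations and a calculation for equicorrelated weights.

Is it more than a proxy? The logarithm in (1) is needed for some correlation matrices and not for others, and $R^c,R^r$ cannot tell the two cases apart. We ask whether a small $\|R\|_F$ removes the logarithm and, more generally, how large $\|U\|$ can be for a given spectrum of $R$. Section III answers both questions for arbitrary Gaussian matrices. Section IV carries the answers over to robust generalization, and Section V shows that the matrix bounds are sharp.

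### A. Related work

Neyshabur et al. [2] derive margin bounds from spherical weight perturbations, and Xiao et al. [3] extend them to the robust loss. Non-spherical perturbations are studied in [1], [4].

Dimension-free estimates are known for matrices with *independent* entries. Latała [5] bounds $\mathbb E\|U\|$ by a constant times $\|R^c\|^{1/2}+\|R^r\|^{1/2}+(\sum_{ij}\mathbb EU_{ij}^4)^{1/4}$. In the Gaussian case the last term is a multiple of $\|R\|_F^{1/2}$, so these are exactly the three norms used in [1]. Latała, van Handel and Youssef [6] determine $\mathbb E\|U\|$ up to constants for independent Gaussian entries. In their result the last term becomes $\mathbb E\max_{ij}|U_{ij}|$.

For *correlated* entries, (1) is the noncommutative Khintchine inequality [7]. Let $X$ be a centered symmetric $d\times d$ Gaussian matrix, let $\sigma^2=\|\mathbb EX^2\|$, and let $v^2$ be the largest eigenvalue of the covariance of its entries. Following [8], [9], Bandeira, Boedihardjo and van Handel [10] show that $\mathbb E\|X\|$ exceeds the norm of a free model by at most $C\sqrt{\sigma v}(\ln d)^{3/4}$. The strongest results we know are those of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [11]. They reduce this excess to
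$$Cv\sqrt{\ln d}+C(\sigma v^2\ln d)^{1/3}. \tag{2}$$
They also prove $\mathbb E\|X\|\le2\sigma+6\kappa\sqrt{\ln d}$ for a commutativity parameter $\kappa\le\min(\sigma,v)$. All of these bounds depend on $d$. Theorem III.1 does not, and it implies (2). It is not comparable with the $\kappa$ bound, since $\kappa$ can be much smaller than $v$.

Our proof borrows three ideas. The free edge is described by Lehner's variational formula [12], which is also central to [11]. Wang, Lau and Zhou [13] exchange free variance gradually for a Brownian motion, and Kathuria [14] uses regularized Lehner potentials in discrepancy walks. Orthogonality of the coefficient matrices is used to bound crossing terms in [9], [10]. What we add is to make the exchange level by level along the spectrum of the covariance, and to give each eigenvalue its own share of the error.

### B. Motivation and contributions

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance of the entries. The results can be summarized as follows.

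*Sketch for Section III. The expected largest eigenvalue of a Gaussian matrix exceeds its free edge by at most a constant times*
$$\min\Big\{\inf_{p\ge2}\sqrt p\,\Big(\sum_k\lambda_k^p\Big)^{1/2p},\ \ \max_k\sqrt{\lambda_k\ln(k+1+\sigma/v)}\Big\}.$$

*Sketch for Section IV. In (1), and in the robust generalization bound built on it, $\ln h$ can be replaced by $\ln(2+\|R\|_F/h)$.*

**Remark 1.** Independent weights have $\|R\|_F=h$, and every correlation matrix has $\|R\|_F\le h^2$. The new factor is therefore never worse in order than the old one. It is bounded whenever $\|R\|_F$ is within a constant factor of its minimum.

## II. Preliminaries

### A. Basic notation

All matrices are real. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ for the spectral, Frobenius and Schatten norms, and put $x_\pm=\max(\pm x,0)$. The letters $C,c$ denote positive absolute constants, and $g_1,g_2,\dots$ are independent standard Gaussians.

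Diagonalizing the covariance puts any non-constant symmetric Gaussian matrix in the form
$$X=A+\sum_{k=1}^r\sqrt{\lambda_k}\,g_kE_k,\qquad \lambda_1\ge\dots\ge\lambda_r>0, \tag{3}$$
where $A,E_k$ are symmetric $d\times d$ matrices and $\operatorname{Tr}E_iE_k=\mathbf 1_{i=k}$. We set
$$S(M)=\sum_k\lambda_kE_kME_k,\qquad \sigma^2=\|S(I)\|,\qquad v^2=\lambda_1,$$
$$L=\inf_{Z\succ0}\lambda_{\max}\big(A+Z^{-1}+S(Z)\big). \tag{4}$$
By [12], $L$ is the upper spectral edge of the free model, in which the $g_k$ are replaced by free semicircular variables. Our proofs use only the definition (4).

Let $U$ be a centered rectangular Gaussian matrix, and let $R$ be the covariance of $\operatorname{vec}(U)$, with eigenvalues $\lambda_k(R)$. We call $R$ a correlation matrix when its diagonal entries equal one. The dilation $X=\left(\begin{smallmatrix}0&U\\U^\top&0\end{smallmatrix}\right)$ satisfies
$$\lambda_{\max}(X)=\|U\|,\quad \lambda_k=2\lambda_k(R),\quad \sigma^2=\max(\|R^c\|,\|R^r\|),\quad L\le\|R^c\|^{1/2}+\|R^r\|^{1/2}. \tag{5}$$
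For the last inequality, take $Z=\operatorname{diag}(\|R^c\|^{-1/2}I,\|R^r\|^{-1/2}I)$ in (4).

### B. Robust margin loss

Let $f_w$ be a ReLU network without biases, with nonzero weight matrices $W_1,\dots,W_n$. Let $h_l$ be the larger side of $W_l$. Inputs satisfy $\|x\|_2\le B$. For an attack radius $\epsilon$, put
$$\mathcal L^{adv}_\gamma(f_w)=\mathbb P_{(x,y)}\Big[\exists x':\ \|x'-x\|_2\le\epsilon,\ f_w(x')[y]\le\gamma+\max_{j\ne y}f_w(x')[j]\Big].$$
We write $\widehat{\mathcal L}^{adv}_\gamma$ for its empirical version on $m\ge2$ i.i.d. samples.

### C. PAC-Bayesian bound

**Lemma II.1** ([2], in the robust form of [3]). *Fix a prior $P$ and $\gamma,\delta>0$. With probability at least $1-\delta$, the following holds for all $w$. If a random perturbation $\mathbf u$ satisfies $\max_{\|x\|_2\le B+\epsilon}|f_{w+\mathbf u}(x)-f_w(x)|_\infty<\gamma/4$ with probability at least $1/2$, then*
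$$\mathcal L_0^{adv}(f_w)\le\widehat{\mathcal L}^{adv}_\gamma(f_w)+4\sqrt{\frac{\mathrm{KL}(w+\mathbf u\,\|\,P)+\ln(6m/\delta)}{m-1}}.$$

## III. Second-order statistics in the spectrum of a Gaussian matrix

This section treats the general model (3). Section III-A bounds the eigenvalues above $L$ by a single Schatten norm of the covariance. Section III-B uses its whole spectrum.

### A. Bound with Schatten norms

**Theorem III.1** (Eigenvalues beyond the free edge). *For every $X$ of the form (3) and every real $p\ge2$,*
$$\mathbb E\lambda_{\max}(X)\le L+5\sqrt{2p}\,\Big(\sum_k\lambda_k^p\Big)^{1/2p}, \tag{6}$$
$$\mathbb E\operatorname{Tr}(X-LI)_+^{2p}\le(18\sqrt p)^{2p}\sum_k\lambda_k^p. \tag{7}$$

*Proof.* Given in Appendix B. ∎

**Remark 2.** Inequality (7) has the form of a Lieb–Thirring inequality: it sums over all eigenvalues above the edge, and its right side involves neither $d$ nor $\sigma$. The order $\sqrt p$ is needed already for $d=1$. If each $\lambda_k$ is replaced by $v^2$ and $p=\max(2,\ln d)$, then (6) reduces to an excess of order $v\sqrt{\ln d}$, the form asked for in [10]. Applying it to $X\oplus(-X)$ gives the same bound for the norm.

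### B. Bound with the whole spectrum

**Theorem III.2** (Spectral profile). *For every $X$ of the form (3),*
$$\mathbb E\lambda_{\max}(X)\le L+211\,\Lambda,\qquad \Lambda=\max_k\sqrt{\lambda_k\ln(k+1+\sigma/v)}.$$

*Proof.* Given in Appendix C. ∎

**Remark 3.** This bound stays finite for spectra that decay as slowly as $1/\ln k$, for which every Schatten norm of finite order diverges with the dimension. We do not know whether $\sigma/v$ can be deleted from the logarithm. Inequality (9) below deletes it at the cost of a factor $1+\eta$ in the leading term.

## IV. Frobenius norm in the robust generalization bound

We first specialize Section III to weight perturbations, and then insert the result into Lemma II.1.

### A. Bound for the correlated perturbation

**Theorem IV.1** (Dimension-free perturbation bounds). *Let $U\neq0$ be a centered Gaussian matrix of any size, and let $\sigma^2=\max(\|R^c\|,\|R^r\|)$. For all $p\ge2$ and $0<\eta\le1$,*
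$$\mathbb E\|U\|\le\|R^c\|^{1/2}+\|R^r\|^{1/2}+10\sqrt p\,\|R\|_{S_p}^{1/2}, \tag{8}$$
$$\mathbb E\|U\|\le(1+\eta)\big(\|R^c\|^{1/2}+\|R^r\|^{1/2}\big)+C\max_k\sqrt{\lambda_k(R)\ln(2k/\eta)}, \tag{9}$$
$$\mathbb E\|U\|\le C\sigma\sqrt{\ln\big(2+\|R\|_F/\sigma^2\big)}. \tag{10}$$

*Proof.* Given in Appendix D. ∎

The inequality in the abstract is (8) with $p=2$.

**Remark 4.** Latała's theorem extends beyond the Gaussian case as well. If $U=\sum_iT_i$ is a sum of independent centered random matrices, then
$$\mathbb E\|U\|\le C\Big(\sigma+\|R\|_F^{1/2}+\Big(\sum_i\mathbb E\|T_i\|_F^4\Big)^{1/4}\Big).$$
Indeed, symmetrization gives $\mathbb E\|U\|\le\sqrt{2\pi}\,\mathbb E\|\sum_ig_iT_i\|$, and (8) applies conditionally on the $T_i$. The three conditional statistics are $\sum T_i^\top T_i$, $\sum T_iT_i^\top$ and $\sum\operatorname{vec}(T_i)\operatorname{vec}(T_i)^\top$. By independence, each has mean squared Frobenius deviation at most $\sum_i\mathbb E\|T_i\|_F^4$ from its mean, and Jensen's inequality finishes the proof. Taking single entries as the $T_i$ recovers [5].

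### B. Robust generalization bound

**Theorem IV.2** (Robust generalization bound with Frobenius norms). *Fix $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $w$ and all positive definite correlation matrices $R_1,\dots,R_n$,*
$$\mathcal L_0^{adv}(f_w)\le\widehat{\mathcal L}^{adv}_\gamma(f_w)+C\sqrt{\frac{\gamma^{-2}(B+\epsilon)^2\,\Phi(f_w)\big(\sum_l\Delta_l\big)^2-\sum_l\ln\det R_l+\ln\frac m\delta}{m}},$$
*where*
$$\Phi(f_w)=\prod_l\|W_l\|^2\sum_l\frac{\|W_l\|_F^2}{\|W_l\|^2},\qquad \Delta_l=\big(\|R_l^c\|^{1/2}+\|R_l^r\|^{1/2}\big)\sqrt{\ln\Big(2+\frac{\|R_l\|_F}{h_l}\Big)}.$$

*Proof.* Given in Appendix D. ∎

**Remark 5.** In [1] the square root in $\Delta_l$ is replaced by a factor of order $\sqrt{\ln(nh)}$. The depth is removed simply by Markov's inequality, whereas removing the width requires (10). The statistics $\|R^c\|$, $\|R^r\|$, $\|R\|_F$ and $-\ln\det R$ are convex in $R$. For the mixtures of clean and adversarial correlation matrices considered in [1], each may therefore be replaced by the larger of its two values. As in [1], the bound is smallest at $R_l=I$, so it measures the cost of correlation.

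## V. Sharpness

We now test (9) and (10) against explicit ensembles.

**Proposition V.1** (Every spectrum). *Suppose that $R$ has an orthonormal eigenbasis of matrices of rank at most $\varrho$. Put $M=\sigma+\max_k\sqrt{\lambda_k(R)\ln(2k)}$. Then $c\varrho^{-1/2}M\le\mathbb E\|U\|\le CM$.*

Diagonal matrices realize every spectrum with $\varrho=1$, so the dependence on the spectrum in (9) is optimal. For independent entries the proposition is the spectral norm theorem of [6].

**Proposition V.2** (Every level of the penalty). *Let $h$ be a power of two and let $1\le j\le h/2$. There is a positive definite correlation matrix for $h\times h$ weights such that*
$$\|R^c\|=\|R^r\|\in[h,2h],\qquad \|R\|\in[h,2h],\qquad \sqrt j\le\|R\|_F/h\le\sqrt{5j},\qquad \mathbb E\|U\|\ge c\sqrt{h\ln(2j)}.$$

*Proofs.* Given in Appendix E. ∎

Along this family the spectral norms of $R^c$, $R^r$ and $R$ stay of order $h$, while $\mathbb E\|U\|$ grows from $\sqrt h$ to $\sqrt{h\ln h}$. Inequality (10) gives the correct order for every $j$.

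## VI. Conclusion

The Frobenius norm of the weight correlation matrix controls the size of the weight perturbation: it takes the place of the dimension in the noncommutative Khintchine inequality. Behind this lies a dimension-free form of intrinsic freeness, in which the spectrum of the covariance bounds the eigenvalues beyond the free edge. Whether the ratio $\sigma/v$ is needed in Theorem III.2 remains open.

## Appendix A. Two lemmas

Lemma A.2 reduces a bound on $X$ to a deterministic matrix inequality, and Lemma A.1 supplies the estimate used to verify it. Appendices B and C apply them with two different test functions.

For a level $0\le u\le v^2$, set
$$\mu_k=\min(\lambda_k,u),\qquad \mathcal I_u=\{k:\lambda_k\ge u\},\qquad S_u(M)=\sum_k\mu_kE_kME_k.$$
For $u>0$, call a pair $Z,\rho\succ0$ *balanced* if
$$Z\big(u\rho+S_u(\rho)\big)Z=\rho.$$
Given $Z$, define $H_i=uZE_iZ+S_u(ZE_iZ)$ for $i\in\mathcal I_u$.

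**Lemma A.1.** *A balanced pair satisfies*
$$uZ\rho Z\preceq\rho,\qquad ZS_u(\rho)Z\preceq\rho,\qquad uZ^2\preceq I. \tag{11}$$
*Moreover, for every $G\succeq0$ and every orthogonal projection $P$,*
$$\sum_{i\in\mathcal I_u}\Big(\|uG^{1/2}ZE_iZP\|_F^2+\|G^{1/2}S_u(ZPE_iZ)\|_F^2\Big)\le\frac1u\sum_k\mu_k^2\operatorname{Tr}\big[PZE_k(G+uZGZ)E_kZP\big]. \tag{12}$$

*Proof.* The first two inequalities in (11) are immediate. Testing the first on an eigenvector of $Z$ gives the third, since $\rho\succ0$.

For $i\in\mathcal I_u$ we have $\mu_i=u$. Hence the first summand in (12) equals $u^{-1}\mu_i^2\operatorname{Tr}[PZE_i(uZGZ)E_iZP]$.

For the second summand, consider the linear map on $\mathbb R^{d\times d}$ given by
$$\Xi(M)=\sum_k\mu_k\,(G^{1/2}E_kZP)\,M\,E_k.$$
Its matrix is $\sum_k\mu_kE_k\otimes(G^{1/2}E_kZP)$. Because the $E_k$ are orthonormal, its Hilbert–Schmidt norm satisfies $\|\Xi\|_{HS}^2=\sum_k\mu_k^2\|G^{1/2}E_kZP\|_F^2$. The second summand is $\|\Xi(E_iZ)\|_F^2$, and right multiplication by $Z$ has norm at most $u^{-1/2}$. Using orthonormality again, we get $\sum_i\|\Xi(E_iZ)\|_F^2\le u^{-1}\|\Xi\|_{HS}^2$. ∎

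Call a family $\varphi_u(x)$ *admissible* if:

- it is continuous on $[0,v^2]\times\mathbb R$ and bounded in absolute value by a polynomial in $x$;
- for $u>0$ it is jointly $C^1$, and it is convex and $C^2$ in $x$ with $\varphi_u'>0$.

Let $Y$ be symmetric with eigenvalues $x_j$. The gradient of $\operatorname{Tr}\varphi_u$ at $Y$ is $\varphi_u'(Y)$. By the Daleckii–Krein formula, its Hessian in an eigenbasis of $Y$ is
$$\mathcal H(H)=\sum_{j,j'}\frac{\varphi_u'(x_j)-\varphi_u'(x_{j'})}{x_j-x_{j'}}\,H_{jj'}^2,$$
where the quotient means $\varphi_u''(x_j)$ if $x_j=x_{j'}$.

**Lemma A.2** (Comparison). *Let $\varphi$ be admissible, and let $b\ge0$ be continuous and integrable on $(0,v^2]$. Suppose that*
$$\frac12\sum_{i\in\mathcal I_u}\mathcal H(H_i)\le\operatorname{Tr}(\partial_u\varphi_u)(Y)+b(u) \tag{13}$$
*whenever $0<u\le v^2$, $Y$ is symmetric, and $Z$ and $\rho=\varphi_u'(Y)$ are balanced. Then for every $\eta>0$ there is a matrix $Y_*\preceq(L+2v+\eta)I$, not depending on $\varphi$, such that*
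$$\mathbb E\operatorname{Tr}\varphi_0(X)\le\operatorname{Tr}\varphi_{v^2}(Y_*)+\int_0^{v^2}b(u)\,du.$$

*Proof.* For $a\in\mathbb R^r$ and $Z\succ0$, put
$$A_a=A+\sum_ka_kE_k,\qquad Y=A_a+Z^{-1}+uZ+S_u(Z),$$
$$V(u,a)=\mathbb E\operatorname{Tr}\varphi_0\Big(A_a+\sum_k\sqrt{\mu_k}\,g_kE_k\Big).$$
The function $V$ is continuous and has polynomial growth. For $u>0$ it is a Gaussian convolution in $a$, so it is smooth in $a$ and its left derivative in $u$ is $\frac12\sum_{i\in\mathcal I_u}\partial_i^2V$. Fix $\zeta>0$ and let $J(a)=\sum_k\cosh a_k$. We claim that
$$D(u,a,Z):=V(u,a)-\operatorname{Tr}\varphi_u(Y)-\int_0^ub-\zeta e^uJ(a)\le0.$$
Suppose instead that $D$ takes a value $D_0>0$.

*Step 1: the maximum is attained.* Since $Y\succeq A_a$,
$$D\le V(u,a)-\operatorname{Tr}\varphi_u(A_a)-\zeta J(a).$$
The right side is continuous, is negative at $u=0$, and tends to $-\infty$ uniformly in $u$ as $|a|\to\infty$. On $\{D\ge D_0\}$, therefore, $a$ is bounded and $u\ge u_0$ for some $u_0>0$. On this set $Y$ is bounded below and $\operatorname{Tr}\varphi_u(Y)$ is bounded above. As $\varphi_u$ is convex with positive derivative, $Y$ is bounded. From $Y\succeq A_a+Z^{-1}+u_0Z$ we see that $Z$ and $Z^{-1}$ are bounded. The set is thus compact, and $D$ has a maximizer $(u,a,Z)$ with $u>0$.

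*Step 2: variation in $Z$.* Put $\rho=\varphi_u'(Y)\succ0$. The gradient in $Z$ vanishes, which gives $Z^{-1}\rho Z^{-1}=u\rho+S_u(\rho)$. The pair is balanced.

*Step 3: joint variation in $a$ and $Z$.* For $i\in\mathcal I_u$, move along $(a+\xi e_i,\ Z+\xi ZE_iZ)$. We have
$$(Z+\xi ZE_iZ)^{-1}=Z^{-1}-\xi E_i+\xi^2E_iZE_i+O(\xi^3),$$
so $Y$ moves to $Y+\xi H_i+\xi^2E_iZE_i+O(\xi^3)$. The second derivative of $D$ is nonpositive. Hence
$$\partial_i^2V\le\mathcal H(H_i)+2\operatorname{Tr}(\rho E_iZE_i)+\zeta e^u\cosh a_i.$$

*Step 4: variation in $u$.* The left derivative of $D$ is nonnegative, so
$$\frac12\sum_{i\in\mathcal I_u}\partial_i^2V\ge\operatorname{Tr}(\partial_u\varphi_u)(Y)+\operatorname{Tr}(\rho Z)+\sum_{i\in\mathcal I_u}\operatorname{Tr}(\rho E_iZE_i)+b(u)+\zeta e^uJ(a).$$
When Step 3 is inserted, the terms $\operatorname{Tr}(\rho E_iZE_i)$ cancel. By (13), what remains is $0\ge\operatorname{Tr}(\rho Z)+\frac12\zeta e^uJ(a)$. This is impossible, and the claim follows.

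Finally, choose $Z_0\succ0$ with $A+Z_0^{-1}+S(Z_0)\preceq(L+\eta)I$, and take $u=v^2$, $a=0$, $Z=(Z_0^{-1}+vI)^{-1}$. Then $Z\preceq Z_0$ and $v^2Z\preceq vI$, so the corresponding matrix $Y_*$ is at most $(L+2v+\eta)I$. Since $V(v^2,0)=\mathbb E\operatorname{Tr}\varphi_0(X)$, letting $\zeta\to0$ proves the lemma. ∎

## Appendix B. Proof for Theorem III.1

We first show that for every real $q\ge4$,
$$\mathbb E\operatorname{Tr}\big(X-(L+3\sqrt q\,v)I\big)_+^q\le(2\sqrt q)^q\sum_k\lambda_k^{q/2}. \tag{14}$$
Fix $\eta,\zeta>0$, let $\theta=L+3\sqrt q\,v+\eta$, and take the admissible family
$$\varphi_u(x)=y_+^q+\zeta y,\qquad y=x-\theta+2\sqrt{qu}.$$
In the setting of (13) we have $\operatorname{Tr}(\partial_u\varphi_u)(Y)=\sqrt{q/u}\,\operatorname{Tr}\rho$.

Let $G=\varphi_u''(Y)$. Since $\varphi_u''$ is convex, its average over an interval is at most the mean of its endpoint values. Thus $\mathcal H(H)\le\|G^{1/2}H\|_F^2$ for symmetric $H$. Applying (12) with $P=I$ gives
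$$\frac12\sum_{i\in\mathcal I_u}\mathcal H(H_i)\le\frac1u\sum_k\mu_k^2\operatorname{Tr}\big[ZE_k(G+uZGZ)E_kZ\big]. \tag{15}$$
For every $\alpha>0$, Young's inequality gives $(q-1)y_+^{q-2}\le(q/\alpha)y_+^{q-1}+\alpha^{q-2}$. Hence
$$G\preceq(q/\alpha)\rho+q\alpha^{q-2}I,$$
and by (11) the same bound holds for $uZGZ$.

We use a different $\alpha$ in each term of (15), namely $\alpha_k=2\mu_k\sqrt{q/u}$. Since $\operatorname{Tr}(ZE_k^2Z)\le1/u$, the right side of (15) is at most
$$\sqrt{q/u}\,\operatorname{Tr}\big(ZS_u(\rho)Z\big)+b(u),\qquad b(u)=\tfrac12(2\sqrt q)^q\,u^{-1-q/2}\sum_k\mu_k^q.$$
By (11), condition (13) holds. Furthermore,
$$\int_0^\infty\min(\lambda,u)^q\,u^{-1-q/2}\,du=\frac4q\,\lambda^{q/2}.$$
Because $\sqrt q\ge2$, every eigenvalue of $Y_*$ has $y\le0$ at $u=v^2$. Lemma A.2 now gives (14), on letting $\zeta\to0$ and then $\eta\to0$.

Take $q=2p$. Inequality (6) follows from (14), Jensen's inequality, and $v\le(\sum_k\lambda_k^p)^{1/2p}$.

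To prove (7), put $t_k=\sqrt{162q\lambda_k}$. For $t>0$ write $X=X'+X''$, where $X''$ consists of the Gaussian terms of (3) with $t_k>t$. The edge (4) of $X'$ is at most $L$, and its parameter $v'$ satisfies $3\sqrt{2q}\,v'\le t/3$. By Weyl's inequality, the number $\mathcal N(t)$ of eigenvalues of $X$ above $L+t$ is at most the number for $X'$ above $L+2t/3$ plus the number for $X''$ above $t/3$.

We bound the first number by (14) with exponent $2q$. (It is zero if $X'=A$.) We bound the second by $9\|X''\|_F^2/t^2$. This yields
$$\mathbb E\mathcal N(t)\le\sum_{t_k\le t}\frac{(72q\lambda_k)^q}{t^{2q}}+\sum_{t_k>t}\frac{9\lambda_k}{t^2}.$$
Integrating against $qt^{q-1}dt$ gives
$$\mathbb E\operatorname{Tr}(X-LI)_+^q\le\Big(\Big(\frac49\Big)^q+\frac1{18(q-2)}\Big)\sum_kt_k^q\le(18\sqrt p)^{2p}\sum_k\lambda_k^p.\qquad∎$$

## Appendix C. Proof for Theorem III.2

Here the test function has a Gaussian tail, which is cut off at a fixed depth.

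*Step 1: parameters.* Let $t=48\Lambda$. For $0<u\le v^2$, put
$$s^2=128u,\qquad \ell=\frac{t^2}{s^2}=\frac{18\Lambda^2}u,\qquad \beta=\frac{4t}{s^2},\qquad K=1+\frac{\sigma^2}u,\qquad N=|\mathcal I_u|.$$
The definition of $\Lambda$ gives $\Lambda^2\ge v^2\ln2$, $\ln N\le\Lambda^2/u$, and
$$\ln K\le2\Lambda^2/v^2+\ln(v^2/u)\le4\Lambda^2/u.$$
Consequently
$$\ell\ge12,\qquad NK^2\le e^{\ell/2}. \tag{16}$$
Define $b(u)=\beta e^{-\ell/2}$, and define a shift $\tau(u)$ by
$$\tau(0)=0,\qquad \tau'(u)=32\sqrt{\ln(eK)}/s+b(u).$$
Since $b\le2\beta/\ell=1/(6\Lambda)$, we have $\int_0^{v^2}b\le\Lambda/4$. Substituting $u=v^2z^2$ and applying Jensen's inequality on $z\in[0,1]$ gives
$$\tau(v^2)\le4\sqrt2\,\sqrt{3v^2+2\Lambda^2}+\Lambda/4\le15\Lambda.$$

*Step 2: the test function.* Fix $\zeta\in(0,1)$. Let $\chi$ be a nondecreasing $C^1$ function with $\chi=\zeta$ on $(-\infty,-4t]$, $\chi=1$ on $[-3t,\infty)$, and $\chi'\le2/t$. With $\theta=L+210\Lambda$, set
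$$F_u(z)=\chi(z)e^{-z_-^2/s^2},\qquad \varphi_u(x)=\int_{-\infty}^yF_u(z)\,dz,\qquad y=x-\theta+\tau(u).$$
Together with $\varphi_0(x)=(x-\theta)_+$, this family is admissible, and
$$\partial_u\varphi_u(x)=\tau'(u)F_u(y)+\int_{-\infty}^y\frac{z_-^2}{us^2}F_u(z)\,dz.$$
If $-2t\le y\le0$, the part of the integral over $[-3t,y]$ is at least $\frac{|y|}{2u}(e^{-y^2/s^2}-e^{-9\ell})\ge\frac{|y|}{4u}F_u(y)$.

Now let $Y,Z,\rho$ be as in (13), and work in an eigenbasis of $Y$. Let $y_j$ be the shifted eigenvalues, so that $\rho$ is diagonal with entries $\rho_j=F_u(y_j)\in(0,1]$. We have shown that
$$\operatorname{Tr}(\partial_u\varphi_u)(Y)\ge\tau'(u)\operatorname{Tr}\rho+\sum_{y_j\ge-2t}\frac{(y_j)_-}{4u}\,\rho_j. \tag{17}$$

*Step 3: the Hessian.* On $(0,1]$ the function $\psi(z)=\frac2s z\sqrt{\ln(e/z)}$ is increasing, and $\psi(z)/z$ is decreasing. For $y\ge-t$ we have $F_u'(y)\le\psi(F_u(y))$. For $y<-t$ we have $F_u'(y)\le(2/t+2t/s^2)e^{-\ell}\le\beta e^{-\ell}$.

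Let $G$ be diagonal with entries $G_j=\psi(\rho_j)\mathbf 1_{y_j\ge-t}$. Since $y\mapsto\psi(F_u(y))\mathbf 1_{y\ge-t}$ is nondecreasing, each divided difference in $\mathcal H$ is at most $G_j+G_{j'}+\beta e^{-\ell}$.

For any matrices $T,M$, the product $TS_u(M)$ is the block row $(\sqrt{\mu_k}\,TE_kM)_k$ times the block column $(\sqrt{\mu_k}E_k)_k$. The column has norm at most $\sigma$, so
$$\|TS_u(M)\|_F^2\le\sigma^2\operatorname{Tr}\big[M^\top S_u(T^\top T)M\big]. \tag{18}$$
With $T=I$ this gives $\|S_u(M)\|_F\le\sigma^2\|M\|_F$, and then $\|H_i\|_F\le K$ by (11). Therefore
$$\frac12\sum_{i\in\mathcal I_u}\mathcal H(H_i)\le\sum_{i\in\mathcal I_u}\|G^{1/2}H_i\|_F^2+\frac12NK^2\beta e^{-\ell}. \tag{19}$$
Let $P$ project onto the coordinates with $y_j\ge-2t$, and let $Q=I-P$. We split
$$H_i=uZE_iZP+S_u(ZPE_iZ)+uZE_iZQ+S_u(ZQE_iZ),$$
which costs a factor $4$ in the squared norm.

*Step 4: the terms with $P$.* By (12) and $\mu_k\le u$, their total contribution is at most $\operatorname{Tr}(P\Gamma)$, where $\Gamma=ZS_u(G+uZGZ)Z$. For $\omega\in(0,1]$, the two monotonicity properties of $\psi$ give $G\preceq\frac{\psi(\omega)}\omega(\rho+\omega I)$. By (11) and $ZS_u(I)Z\preceq KI$,
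$$\Gamma\preceq\frac4s\sqrt{\ln(e/\omega)}\,(\rho+K\omega I).$$
For the $j$-th diagonal entry, choose $\omega=\rho_j/K$. If $y_j\ge-2t$, then $\ln(1/\rho_j)=(y_j)_-^2/s^2$, and so
$$4\Gamma_{jj}\le\frac{32}s\,\rho_j\sqrt{\ln(eK/\rho_j)}\le\rho_j\Big(\frac{(y_j)_-}{4u}+\frac{32\sqrt{\ln(eK)}}s\Big). \tag{20}$$

*Step 5: the terms with $Q$.* Whenever $G_j\ne0$ we have $\rho_j\ge e^{-\ell}$. This gives the first two of the bounds
$$G\preceq\beta\rho,\qquad \operatorname{rank}G\le e^\ell\operatorname{Tr}\rho,\qquad \|Q\rho Q\|\le e^{-4\ell},$$
and the third follows from the definition of $Q$. For $T=uG^{1/2}ZE_iZQ$ with $i\in\mathcal I_u$, (11) gives
$$T^\top T\preceq QZS_u(uZGZ)ZQ\preceq\beta Q\rho Q.$$
Since $\operatorname{rank}T\le\operatorname{rank}G$, it follows that $\|T\|_F^2\le\beta e^{-3\ell}\operatorname{Tr}\rho$. For the remaining term, (18) and (11) give
$$\|G^{1/2}S_u(ZQE_iZ)\|_F^2\le\sigma^2\,\|QZS_u(G)ZQ\|\,\|E_iZ\|_F^2\le K\beta e^{-4\ell}.$$

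*Step 6: conclusion.* By Steps 4 and 5 and (16), the right side of (19) is at most
$$4\operatorname{Tr}(P\Gamma)+4N\beta e^{-3\ell}\operatorname{Tr}\rho+4NK\beta e^{-4\ell}+\tfrac12NK^2\beta e^{-\ell}\le4\operatorname{Tr}(P\Gamma)+b(u)\operatorname{Tr}\rho+b(u).$$
Comparing (20) with (17) verifies (13).

Choose $\eta>0$ with $2v+\eta\le3\Lambda$. At $u=v^2$, every eigenvalue of $Y_*$ then has $y\le(3-210+15)\Lambda=-4t$. Hence $\operatorname{Tr}\varphi_{v^2}(Y_*)\to0$ as $\zeta\to0$. Lemma A.2 yields $\mathbb E\operatorname{Tr}(X-\theta I)_+\le\Lambda/4$, and therefore $\mathbb E\lambda_{\max}(X)\le L+211\Lambda$. ∎

## Appendix D. Proofs for Theorems IV.1 and IV.2

*Proof for Theorem IV.1.* Inequality (8) follows from (5) and (6). For (9), let $\eta'=\eta/211$ and note that
$$k+1+\sigma/v\le(2k/\eta')(1+\eta'\sigma/v),\qquad v\sqrt{\ln(1+\eta'\sigma/v)}\le v+\eta'\sigma.$$
Thus $211\Lambda\le\eta\sigma+C\max_k\sqrt{\lambda_k\ln(2k/\eta)}$, and we apply Theorem III.2 with (5).

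For (10), put $\nu=\|R\|_F/\sigma^2$. Split $U=U'+U''$ into independent parts, where $U''$ carries the eigenvalues of $R$ above $\sigma^2$. The row and column statistics of each part have norm at most $\sigma^2$.

The $k$-th covariance eigenvalue of $U'$ is at most $\sigma^2\min(1,\nu/\sqrt k)$. For $k>\nu^2$ we have $\ln(k+1)\le\ln(1+\nu^2)+\ln(k/\nu^2)$. Hence, for all $k$,
$$\min(1,\nu/\sqrt k)\ln(k+1)\le\ln(1+\nu^2)+1.$$
By (9) with $\eta=1$, we get $\mathbb E\|U'\|\le C\sigma\sqrt{\ln(2+\nu)}$.

The other part satisfies $\mathbb E\|U''\|_F^2\le\|R\|_F^2/\sigma^2=\nu^2\sigma^2$. The noncommutative Khintchine inequality [7] states that $\mathbb E\operatorname{Tr}X^{2j}\le(2j-1)!!\,\operatorname{Tr}(\mathbb EX^2)^j$ for centered symmetric Gaussian $X$ and integers $j\ge1$. For the dilation of $U''$ it gives $\mathbb E\|U''\|^{2j}\le2\nu^2(2j\sigma^2)^j$. Taking $j=\lceil\ln(2+\nu)\rceil$ proves (10). ∎

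*Proof for Theorem IV.2.* For $k\ge1$, apply Lemma II.1 with confidence parameter $2^{-k}\delta$ and prior $\mathcal N(0,s_k^2I)$, where $s_k=2^{-k}(\gamma/(B+\epsilon))^{1/n}$. All these bounds hold together with probability at least $1-\delta$.

Given $w$, let $\Pi=(B+\epsilon)\prod_l\|W_l\|/\gamma$. If $\Pi\le1/2$, then $\widehat{\mathcal L}_\gamma^{adv}(f_w)=1$ and there is nothing to prove. Otherwise, as in [2], rescale the layers to a common spectral norm $\beta$. This changes neither $f_w$ nor $\Phi(f_w)$.

Let $U_l$ be independent centered Gaussian matrices with covariances $R_l$. The unit diagonal of $R_l$ gives $\max(\|R_l^c\|,\|R_l^r\|)\ge h_l$. By (10), $\mathbb E\sum_l\|U_l\|\le\Delta:=C\sum_l\Delta_l$, and we may assume $\Delta\ge1$. Since $\beta/s_k=2^k\Pi^{1/n}$, there is an integer $k$ with
$$16\Pi\Delta\le\beta/s_k<32\Pi\Delta,\qquad 8\le2^k\le64\Pi\Delta.$$
Perturb $W_l$ by $s_kU_l$. By Markov's inequality, $z=s_k\sum_l\|U_l\|/\beta\le1/(8\Pi)\le1/4$ with probability at least $1/2$. On this event, induction over the layers shows that for $\|x\|_2\le B+\epsilon$ the output moves by at most
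$$(B+\epsilon)\Big(\prod_l(\beta+s_k\|U_l\|)-\beta^n\Big)\le\gamma\Pi(e^z-1)<\gamma/4.$$
Lemma II.1 therefore applies. As each $R_l$ has unit diagonal,
$$\mathrm{KL}=\sum_l\Big(\frac{\|W_l\|_F^2}{2s_k^2}-\frac12\ln\det R_l\Big)\le512\,\Pi^2\Delta^2\sum_l\frac{\|W_l\|_F^2}{\beta^2}-\frac12\sum_l\ln\det R_l.$$
The union bound adds $k\ln2\le128\,\Pi^2\Delta^2$, which the first term absorbs. ∎

## Appendix E. Proofs for the propositions

We use the standard estimate $\mathbb E\max_{i\le k}|g_i|\ge c\sqrt{\ln(2k)}$.

*Proof for Proposition V.1.* The upper bound is (9). Write $U=\sum_k\sqrt{\lambda_k(R)}\,g_kB_k$ in the given eigenbasis. Each $B_k$ has nuclear norm at most $\sqrt\varrho$, so
$$\sqrt{\lambda_k(R)}\,|g_k|=|\operatorname{Tr}B_k^\top U|\le\sqrt\varrho\,\|U\|.$$
Hence $\sqrt\varrho\,\mathbb E\|U\|\ge c\sqrt{\lambda_k(R)\ln(2k)}$ for every $k$. Also $\sigma^2\le\mathbb E\|U\|^2\le C(\mathbb E\|U\|)^2$, by the equivalence of moments of Gaussian norms. ∎

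*Proof for Proposition V.2.* Let $a_1,\dots,a_h$ be the normalized columns of a Hadamard matrix. Let $U_0$ have i.i.d. standard Gaussian entries, independent of the $g_i$, and set
$$U=\sqrt{1-j/h}\;U_0+\sqrt h\sum_{i\le j}g_i\,a_ia_i^\top.$$
The entries of $a_ia_i^\top$ are $\pm1/h$, so every entry of $U$ has variance one. The matrix $R$ has $j$ eigenvalues equal to $h+1-j/h$, and all the others equal $1-j/h$. Moreover $R^c=R^r=(h-j)I+h\sum_{i\le j}a_ia_i^\top$. These formulas give the stated bounds on the statistics. Averaging over $U_0$ first and using Jensen's inequality, we obtain $\mathbb E\|U\|\ge\sqrt h\,\mathbb E\max_{i\le j}|g_i|$. ∎
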